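# With Convex Losses, Hypernetworks Decouple Model Size from Per-Client Communication but Not from Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypernetwork-based federated learning, a server generates a small model for each client from a large model that it never transmits. The length of a message is then independent of the hypernetwork's size. We ask whether the same is true of the cost of a whole training run, for bounded client models with convex Lipschitz losses.

We prove that it is true of each client's total communication. For any hypernetwork and any number of clients, a computationally unrestricted server can come within $\epsilon$ of the globally optimal average training loss while a client with $d_i$ parameters answers $O(d_i\log(1/\epsilon))$ gradient queries. For small $\epsilon$, a client needs this many even when it trains alone. If the hypernetwork's range is not convex, the output is a weighted average of generated models. We also prove that it is false of the number of rounds. For any fixed $c$ and $\zeta>0$, there are linear hypernetworks with $N$ weights, fixed embeddings and polynomially many clients of constant dimension that need $N^{1/2-\zeta}$ rounds to reach inverse-polynomial accuracy, even with arbitrary messages of $N^c$ bits.

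## 1. Introduction

Personalized federated learning fits one model per client while the data remain with the clients (McMahan et al., 2017; Smith et al., 2017). The pFedHN method of Shamsian et al. (2021) generates all these models from one hypernetwork (Ha et al., 2017) held by the server. A client receives only its own model and returns an update of the same size. Shamsian et al. argue that the hypernetwork can therefore grow without making communication more expensive.

Their argument bounds the length of a message and leaves open the number of messages. A larger hypernetwork can tie the clients together in more ways, so news from one client may force the server to consult many others again. The standard guarantees do not resolve this, even for convex problems. Subgradient descent needs order $1/\epsilon^2$ gradients from each client. A cutting-plane method on the $N$ hypernetwork weights needs order $N\log(1/\epsilon)$, which restores the dependence on model size.

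We show that, for convex Lipschitz losses, the answer depends on which cost is counted. Our contributions are: (1) A protocol in which *every* client answers $O(d_i\log(1/\epsilon))$ gradient queries. The bound depends on neither the hypernetwork, the number of clients, nor the sizes of the other clients' models. The server's computation is unrestricted, and it may average generated models. (2) A lower bound of $N^{1/2-\zeta}$ rounds at inverse-polynomial accuracy. It holds for linear hypernetworks with clients of constant dimension, against all randomized protocols whose messages obey a fixed polynomial length bound.

Section 3 sets up the problem and describes the protocol. Section 4 states and discusses the two theorems. Complete proofs are in Appendix A.

## 2. Related Work

### 2.1. Cutting-Plane Methods

The center-of-gravity method (Levin, 1965; Newman, 1965) minimizes one convex Lipschitz function of $d$ variables with $O(d\log(1/\epsilon))$ queries. This is optimal when $\epsilon$ is below a suitable inverse polynomial in $d$ (Nemirovski & Yudin, 1983).

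The closest work to our first theorem is Dong et al. (2022). For a sum of convex functions of $d_i$ coordinates each, they use $O(m\log(m/\epsilon))$ queries in total, where $m=\sum_i d_i$. Ghadiri et al. (2024) extend this to a weighted total, with weights fixed in advance. These results bound an average over clients, whereas we bound all clients simultaneously.

From Dong et al. we take the idea of keeping two approximations per function and querying only where they disagree. Our progress measure is built from the characteristic function of a convex cone (Vinberg, 1963; Güler, 1996) and analyzed with the inequality of Grünbaum (1960). Multiplicative reweighting of violated constraints goes back to Clarkson (1995).

### 2.2. Lower Bounds on Rounds

Arjevani & Shamir (2015) prove round lower bounds for high-dimensional distributed convex optimization under a structural assumption on the algorithm. They ask for multi-round bounds without that assumption. Bubeck et al. (2019) prove a lower bound of about the square root of the dimension for parallel oracle queries. Assadi et al. (2019) obtain polynomial pass lower bounds for streaming cut problems with very large weights, using a form of pointer chasing.

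In our setting, messages are arbitrary, accuracy is inverse polynomial, and each client sees a constant number of parameters. The proof uses pointer chasing (Nisan & Wigderson, 1993) and polynomial set designs (Nisan & Wigderson, 1994). Its recursive routing plays a role similar to that of tree codes (Schulman, 1996).

## 3. Method

We first formalize training and its cost, and then describe how the server chooses which client to contact.

### 3.1. Problem Formulation

Client $i\in[n]$ has a model $\theta_i$ in the Euclidean unit ball $B_i\subset\mathbb R^{d_i}$. Its private loss $\mathcal L_i:B_i\to[0,1]$ is convex and 1-Lipschitz. The training objective is
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta_i).$$

A hypernetwork generates $\theta_i=h(v_i;\varphi)$ from weights $\varphi$ and an embedding $v_i$, which may be fixed or trainable. Let $\mathcal M\subset\prod_iB_i$ be the set of tuples $(\theta_1,\dots,\theta_n)$ that it can generate. We assume only that $\mathcal M$ is nonempty, compact and known to the server. We write $\mathcal C$ for its convex hull.

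In a *gradient query*, the server sends a point $x\in B_i$ to client $i$, which returns its loss and a subgradient. All three are rounded to $O(d_i\log(1/\delta))$ bits. From the reply, the server obtains a pair $(\ell,g)$ with
$$\|g\|\le1,\qquad \mathcal L_i(x)\le\ell+\delta,\qquad \mathcal L_i(x')\ge\ell+\langle g,x'-x\rangle\quad\text{for all }x'\in B_i. \tag{1}$$
The rounding is described in Appendix A.1.

In a *round*, the server sends messages to any set of clients, and they reply simultaneously.

### 3.2. Primal and Dual Bodies

Let $\mathcal L_i^*(y)=\max_{x\in B_i}[\langle x,y\rangle-\mathcal L_i(x)]$. For each client, the server keeps two convex bodies $P_i^+,P_i^-\subset\mathbb R^{d_i}\times\mathbb R$. They contain the graphs over $B_i$ of $\mathcal L_i$ and $\mathcal L_i^*$, respectively.

A *state* $z$ consists of points $z_i^+=(x_i,s_i)\in P_i^+$ and $z_i^-=(y_i,t_i)\in P_i^-$, with $x\in\mathcal C$ and $y\in\prod_iB_i$. On states we define the convex function
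$$G(z)=\sum_i(s_i+t_i)-\min_{\theta\in\mathcal C}\langle y,\theta\rangle .$$
The quantity $-\min G$ is the gap between the server's upper and lower bounds on the optimal total loss.

For a point $z$ of a convex body $P\subset\mathbb R^m$, define its *depth* as
$$r_P(z)=\inf_\lambda\ \lambda(z)\Big(\int_P\lambda(p)^{-(m+1)}\,dp\Big)^{1/(m+1)}, \tag{2}$$
where $\lambda$ ranges over affine functions that are positive on $P$. For client $i$ we take $m=d_i+1$ and scale volume so that $B_i\times[0,1]$ has volume one. Each body has a weight $w_i^\pm>0$, and a state earns the bonus
$$S(z)=\sum_i\sum_{\sigma\in\{+,-\}}w_i^\sigma\sqrt{r_{P_i^\sigma}(z_i^\sigma)} .$$

### 3.3. Client Selection

The true losses satisfy $\mathcal L_i(x)+\mathcal L_i^*(y)\ge\langle x,y\rangle$. The server maximizes $S-G$ and contacts a client only if the maximizer violates this inequality for that client.

> **Algorithm 1: Hypernetwork training with per-client budgets**
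>
> Set $\delta=\epsilon/25$, $H=\lceil\log_{4/3}(7/\delta)\rceil$ and $Q_i=\lceil10(d_i+2)\ln(2^H/\delta)\rceil$.
> Initialize $P_i^\pm=2B_i\times[-1,5]$ and $w_i^\pm=1$.
>
> Run $H$ phases, each as follows.
>
> 1. Compute a state $z$ that maximizes $S-G$.
> 2. Choose a client $i$ that has answered fewer than $Q_i$ queries and has $s_i+t_i<\langle x_i,y_i\rangle-\delta$. If there is none, halve all weights and end the phase.
> 3. Query client $i$ at $x_i$, obtaining $(\ell,g)$.
> 4. Intersect $P_i^+$ with $\{(x,s):s\ge\ell+\langle g,x-x_i\rangle\}$, and $P_i^-$ with $\{(y,t):t\ge\langle y,x_i\rangle-\ell-\delta\}$.
> 5. If $\ell>s_i$, multiply $w_i^+$ by $e^{1/(5(d_i+2))}$. Otherwise multiply $w_i^-$ by this factor. Go to step 1.
>
> Let $U_i(x)=\max\{\langle x,y\rangle-t:(y,t)\in P_i^-,\ y\in B_i\}$.
> Return $\hat\theta\in\arg\min_{\theta\in\mathcal C}\sum_iU_i(\theta_i)$.

## 4. Analysis

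We first bound what each client must communicate. We then show, using a linear hypernetwork, that these exchanges cannot be packed into few rounds.

### 4.1. Communication per Client

**Theorem 1.** *Under the assumptions of Section 3.1, for every $\epsilon\in(0,1/2]$, Algorithm 1 returns $\hat\theta\in\mathcal C$ with*
$$\mathcal L(\hat\theta)\le\min_{\mathcal C}\mathcal L+\epsilon\le\min_{\mathcal M}\mathcal L+\epsilon .$$
*Client $i$ answers $O(d_i\log(1/\epsilon))$ gradient queries and exchanges $O(d_i^2\log^2(1/\epsilon))$ bits. The implied constants are absolute.*

For small $\epsilon$, the query bound matches the classical lower bound for a single client. Joining a federation therefore costs a client only a constant factor in worst-case queries. The theorem also covers clients with different model sizes, a setting that Shamsian et al. study experimentally. A small client pays nothing for the presence of large ones.

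The proof rests on one property of the depth (2). Cutting off the current point lowers the depth, relative to its tangent, by a factor $1-\Omega(1/d_i)$. This pays for the weight increase in step 5, so $\max(S-G)$ never grows and the total weight stays $O(n)$. Only an $O(\epsilon)$ fraction of the clients can then exhaust their budgets.

When $\mathcal M$ is convex, $\hat\theta$ is itself generated by the hypernetwork. Otherwise it is a weighted average of generated tuples, and this freedom is necessary. To see why, take $n=1$ and let $\mathcal M$ consist of $e^{\Omega(d)}$ unit vectors $c_u$ with pairwise inner products at most $1/2$. For a uniformly random $u^*$, let
$$\mathcal L_1(\theta)=\max_{u\ne u^*}(\langle c_u,\theta\rangle-1/2)_+ .$$
Only $c_{u^*}$ has loss below $1/2$ in $\mathcal M$. A query at $\theta$ can be answered in the same way for all $u^*$ other than the first maximizer of $\langle c_u,\theta\rangle$. So $Q$ queries find $c_{u^*}$ with probability at most $(Q+1)/|\mathcal M|$.

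### 4.2. Rounds for a Linear Model

Consider the linear hypernetwork $\theta_i=Wv_i$ of Shamsian et al., with fixed public unit embeddings $v_i\in\mathbb R^k$. Here $W\in\mathbb R^{d\times k}$, $\|W\|_F\le1$, and there are $N=dk$ weights. We now let clients send any function of their data and of what they have received. Computation and the server's messages are unrestricted.

**Theorem 2.** *For every $c\ge1$ and $\zeta\in(0,1/2)$ there are constants $d=O(c/\zeta)$ and $C$ such that the following holds for infinitely many $N$. There are a linear hypernetwork with $N$ weights and at most $N^C$ clients of dimension $d$, and a distribution over losses, such that:*

*(a) Each loss satisfies the assumptions of Section 3.1 and is an average of at most $N^C$ hinge terms $(\langle a,\theta\rangle-b)_+$. The optimal value of $\mathcal L$ is zero.*

*(b) Any randomized protocol in which each client sends at most $N^c$ bits per round, and in which the server outputs weights of loss at most $N^{-C}$ with probability at least $1/2$, uses at least $N^{1/2-\zeta}$ rounds.*

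By Theorem 1, these same instances can be solved with $O(\log N)$ gradients per client. A single shared model of dimension $d$ could be trained to the same accuracy in $O(\log N)$ rounds by cutting planes. The polynomial cost is thus caused by the way the hypernetwork couples the clients.

The exponent $1/2$ is also the exponent in the iteration bounds of interior-point methods (Nesterov & Nemirovski, 1994; Lee & Sidford, 2014). We mention this for comparison and do not prove a general upper bound of this order on rounds.

The proof encodes a long computation, with one private lookup table per step, in linear inequalities. The difficulty is that inequalities admit mixtures. A wrong trajectory that visits the same small client as the right one can mask a violation, and such errors compound.

We therefore split time into $p$ parts and make $p$ copies of each part. An error-correcting code of the entry state selects the copies, so trajectories with different entry states share few of them. We apply this recursively. Each level multiplies the length by $p$ and the size by $p^2$, but multiplies the masking by only a constant.

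## 5. Conclusion

For convex Lipschitz losses, a server that may average generated models can match any hypernetwork at a per-client cost that depends only on that client's dimension and on the accuracy. The number of rounds behaves differently. At inverse-polynomial accuracy it can grow almost as the square root of the hypernetwork's size, even for clients of constant dimension.

Both results concern the training objective, and Theorem 1 does not cover non-convex target networks. Two questions remain. The first is which hypernetworks allow Algorithm 1 to be implemented efficiently. The second is how few rounds suffice when every client is held to its optimal query budget.

## A. Proof of Results

Auxiliary notation is local to each subsection.

### A.1. Proof for Theorem 1

**Rounding.** Fix a $(\delta/8)$-net of $B_i$, contained in $B_i$, with at most $(24/\delta)^{d_i}$ points. The server sends the net point $\tilde x$ nearest to $x$. The client computes a subgradient of norm at most one at $\tilde x$. It returns the nearest net point $g$, together with a value $\tilde\ell$ within $\delta/8$ of $\mathcal L_i(\tilde x)$. Then $\mathcal L_i(x)\le\tilde\ell+\delta/4$ and
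$$\mathcal L_i(x')\ge\tilde\ell-\delta/2+\langle g,x'-x\rangle\quad\text{for all }x'\in B_i .$$
So $\ell=\tilde\ell-\delta/2$ satisfies (1). Since $Q_i=O(d_i\log(1/\epsilon))$, the communication bounds hold by construction, and the algorithm terminates. It remains to prove accuracy.

We use Grünbaum's inequality: a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

**Lemma 1.** *Let $P'\subset P\subset\mathbb R^m$ be convex bodies.*

*(a) The function $r_P$ is concave, upper semicontinuous, zero on $\partial P$, and at most $\mathrm{vol}(P)^{1/(m+1)}$. Also $r_{P'}\le r_P$ on $P'$.*

*(b) If $z+T\subset P$ and $T=-T$, then $r_P(z)\ge(\mathrm{vol}(T)/2)^{1/(m+1)}$.*

*(c) At an interior point $z$ of $P$, the function $\sqrt{r_P}$ is differentiable. Let $A$ be its tangent affine function there. If $z\notin P'$, then $\sqrt{r_{P'}}\le e^{-1/(5(m+1))}A$ on $P'$.*

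*Proof.* (a) The function $r_P$ is an infimum of affine functions. Taking $\lambda=1$ gives the upper bound, and monotonicity is immediate from (2). For $z\in\partial P$, take a nonconstant affine $\lambda_0$ that is nonnegative on $P$ and zero at $z$. For all $\eta>0$,
$$r_P(z)^{m+1}\le\int_P\Big(\frac{\eta}{\lambda_0+\eta}\Big)^{m+1},$$
and the right side tends to zero with $\eta$.

(b) Every affine $\lambda$ is at most $\lambda(z)$ on at least half of $z+T$.

(c) The expression in (2) is invariant under scaling $\lambda$. We may therefore restrict to $\lambda_a(p)=1+\langle a,p-z\rangle$, where $a$ ranges over the bounded open convex set $\Omega$ on which $\lambda_a>0$ throughout $P$.

The function $\Psi(a)=\int_P\lambda_a^{-(m+1)}$ is strictly convex. For $a\in\partial\Omega$, the function $\lambda_a$ vanishes at a point of $P$, so the integral diverges. By Fatou's lemma, $\Psi\to\infty$ at $\partial\Omega$. Hence $\Psi$ has a unique minimizer $a_*$. With $\lambda=\lambda_{a_*}$, stationarity gives
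$$\int_P(p-z)\,\lambda(p)^{-(m+2)}\,dp=0. \tag{3}$$

For $p$ near $z$, every $\lambda_a(p)$ lies in $[1/2,2]$. The infimum defining $r_P(p)$ can then be restricted to a fixed compact sublevel set of $\Psi$. By Danskin's theorem, $r_P$ is differentiable at $z$, with tangent $A_0=\Psi(a_*)^{1/(m+1)}\lambda$.

The projective map $p\mapsto(p-z)/\lambda(p)$ is injective on $P$, preserves convexity, and has Jacobian $\lambda^{-(m+1)}$. By (3), the image of $P$ has centroid zero. Since $z\notin P'$, the image of $P'$ lies in a half-space through zero. Grünbaum's inequality gives
$$\int_{P'}\lambda^{-(m+1)}\le(1-1/e)\,\Psi(a_*),$$
so $r_{P'}\le(1-1/e)^{1/(m+1)}A_0$. Finally, $\sqrt{A_0}\le A$ by concavity of the square root, and $\sqrt{1-1/e}\le e^{-1/5}$. ∎

Define $\Phi=\max(S-G)$ and $\Gamma=-\min G$, both over the compact convex set of states. Since $S\ge0$, we have $\Gamma\le\Phi$.

**Step 1: invariants.** On $B_i$, both $\mathcal L_i$ and $\mathcal L_i^*$ take values in $[-1,1]$. By (1), no cut removes a point of their graphs.

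The right side of a primal cut has slope at most one and is at most $\mathcal L_i(0)\le1$ at the origin. The right side of a dual cut is at most $\|y\|$, because $\ell+\delta\ge0$. So every body always contains $2B_i\times[3,5]$. Lemma 1 now gives, for every body,
$$\sqrt r\le2\ \text{ everywhere},\qquad r(x,4)\ge1\ \text{ for }x\in B_i. \tag{4}$$

At a maximizer of $S-G$, each $z_i^\sigma$ is interior to its body. Otherwise its depth would be zero. Moving its last coordinate a fraction $\eta$ of the way to $4$ would then raise $S$ by at least $w_i^\sigma\sqrt\eta$ and raise $G$ by at most $5\eta$. This contradicts maximality for small $\eta$.

**Step 2: $\Phi$ never increases.** Halving the weights cannot increase $\Phi$. Consider a query made at the maximizer $z$, and let $A_i^\sigma$ be the tangent of $\sqrt{r_{P_i^\sigma}}$ at $z_i^\sigma$. Differentiating along the segment from $z$ to any state $z'$, and using convexity of $G$, gives
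$$\sum_{i,\sigma}w_i^\sigma A_i^\sigma(z_i'^\sigma)-G(z')\le\Phi. \tag{5}$$

If $\ell>s_i$, the primal cut removes $z_i^+$. Otherwise
$$t_i<\langle x_i,y_i\rangle-\delta-s_i\le\langle x_i,y_i\rangle-\delta-\ell,$$
so the dual cut removes $z_i^-$. In both cases, the body whose weight grows has lost its current point. By Lemma 1(c), its new bonus term is at most its old weighted tangent. The same holds for every other body, by monotonicity and concavity. Every new state was a state before the query, so (5) shows that the new value of $\Phi$ is at most the old one.

**Step 3: few clients exhaust their budgets.** Initially $S\le4n$ and $-G\le3n$, so $\Phi\le7n$ throughout. Evaluate $S-G$ at any $x\in\mathcal C$, with $y=0$ and all $s_i=t_i=4$. By (4),
$$\sum_i(w_i^++w_i^-)\le\Phi+8n\le15n .$$
A client that has answered $Q_i$ queries has
$$w_i^++w_i^-\ge2\sqrt{w_i^+w_i^-}\ge2\cdot2^{-H}e^{Q_i/(10(d_i+2))}\ge2/\delta .$$
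Hence at most $7.5\,n\delta$ clients are exhausted.

**Step 4: each phase contracts $\Phi$.** Let $z$ be the maximizer at the end of a phase, before the halving. The quantity $s_i+t_i-\langle x_i,y_i\rangle$ is at least $-3$ for an exhausted client, and at least $-\delta$ for any other. Therefore
$$G(z)\ge\sum_i\big(s_i+t_i-\langle x_i,y_i\rangle\big)\ge-E,\qquad E:=24n\delta .$$

Let $z^\circ$ minimize $G$. By concavity and nonnegativity of depth, the bonus at $(1-\eta)z+\eta z^\circ$ is at least $\sqrt{1-\eta}\,S(z)$. Maximality of $z$ gives
$$\sqrt{1-\eta}\,S(z)-(1-\eta)G(z)+\eta\Gamma\le S(z)-G(z).$$
Comparing first-order terms as $\eta\to0$, and using $S(z)=\Phi+G(z)$, we get
$$\Gamma\le\frac{S(z)}2-G(z)=\frac{\Phi-G(z)}2\le\frac{\Phi+E}2 .$$
After the halving, the potential is
$$\max(S/2-G)\le\frac{\Phi+\Gamma}2\le\frac34\Phi+\frac14E .$$
After $H$ phases we therefore have $\Gamma\le\Phi\le7n(3/4)^H+E\le25n\delta=n\epsilon$.

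**Step 5: the output.** Every point of $B_i$ has a subgradient in $B_i$, and $P_i^-$ contains the graph of $\mathcal L_i^*$. Hence $U_i\ge\mathcal L_i$ on $B_i$. By the minimax theorem,
$$\sum_iU_i(\hat\theta_i)=\max_{y,t}\Big[\min_{\theta\in\mathcal C}\langle y,\theta\rangle-\sum_it_i\Big]=\Gamma+\min_{x,s}\sum_is_i ,$$
where the variables range over the two halves of a state. The last minimum is at most $n\min_{\mathcal C}\mathcal L$, because $P_i^+$ contains the graph of $\mathcal L_i$. So $\mathcal L(\hat\theta)\le\min_{\mathcal C}\mathcal L+\epsilon$. ∎

### A.2. Proof for Theorem 2

Choose an integer $q=O(1/\zeta)$ with $(q-1)/(2q+9)\ge1/2-\zeta$. Set
$$s=2(2q+9)(\lceil c\rceil+3),\qquad d=s+2 .$$
Let $p$ be any power of two that is sufficiently large in terms of $q$ and $s$. Put
$$T=p^q,\qquad\gamma=s/p^4,\qquad\lambda_0=10p^2\gamma,\qquad\lambda_{j+1}=16s\lambda_j+10p\gamma .$$
For $j\le q$ we have $\gamma\le\lambda_j=O(p^{-2})$. We may thus assume $8\lambda_j+2\gamma\le1/p$.

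**The computation.** States are bit strings in $\mathcal U=\{0,1\}^{s\log_2p}$. Let $\mathrm{nxt}(u,\beta)$ drop the first bit of $u$ and append the bit $\beta$. A *trajectory* starts at the zero string $u_0$ and appends $T$ arbitrary bits. Given private tables $\pi_1,\dots,\pi_T:\mathcal U\to\{0,1\}$, the *true* trajectory is
$$u_t=\mathrm{nxt}(u_{t-1},\pi_t(u_{t-1})).$$

**Codes.** We use three public codes.

1. Identify $\mathcal U$ with the polynomials of degree less than $s$ over $\mathbb F_p$, and identify $\mathbb F_p$ with $[p]$. Distinct states satisfy $u(b)=u'(b)$ for fewer than $s$ values of $b$.

2. Assign to each $e\in\mathcal U^2$ a different polynomial of degree less than $s$ over $\mathbb F_{p^4}$. Let $S_e\subset\Xi:=\mathbb F_{p^4}^2$ be its graph. Then $|S_e|=p^4$, and $|S_e\cap S_{e'}|\le\gamma p^4$ for $e\ne e'$.

3. A maximal $(1/p)$-separated subset of the unit ball of $\mathbb R^s$ has at least $p^s$ points. Lifting these to a hemisphere gives unit vectors $c_u\in\mathbb R^{s+1}$ with $\langle c_u,c_{u'}\rangle\le1-1/(2p^2)$ for $u\ne u'$. Let $a_u=(1-2p^2,\ 2p^2c_u)\in\mathbb R^d$. Then $\langle a_u,(1,c_{u'})\rangle$ equals $1$ if $u=u'$, and lies in $[-4p^2,0]$ otherwise.

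**Blocks and variables.** The root block has level $q$ and covers all $T$ steps. A block $H$ of level $j\ge1$ covers $p^j$ consecutive steps, split into $p$ equal parts. For each part $b\in[p]$ it has $p$ children $H(b,r)$, $r\in[p]$, each of level $j-1$ and covering that part. A block of level zero is a leaf, whose only part is its single step.

Each block has a scalar variable $m_H$. It also has one *register* before its first part and one after each part, numbered from zero. A register is an array $R_{H,b}\in\mathbb R^\Xi$. Each leaf also has two *banks* $Z_{H,0},Z_{H,1}\in(\mathbb R^d)^\Xi$.

Let $k$ count the scalar variables and bank vectors together. There are $p^{2q}$ leaves and at most $2p^{2q-2}$ other blocks. For large $p$,
$$p^{2q+8}\le N:=dk\le p^{2q+9}.$$

Define the linear functions
$$J_{H,b}(e)=m_H-p^{-4}\sum_{\xi\in S_e}R_{H,b}(\xi),\qquad Y_H(u,\beta)=p^{-4}\sum_{\xi\in S_{(u,u)}}\langle a_u,Z_{H,\beta}(\xi)\rangle .$$
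Write $I_H(u)=J_{H,0}(u,u)$, and write $O_H(u,u')$ for $J_{H,b}(u,u')$ at the last register. For $H$ of level $j$, let
$$X_H(u,u')=O_H(u,u')-(1+\lambda_j)I_H(u).$$

**Encoding a trajectory.** The *entry* and *exit* of a block are the states before and after its steps. The root is active. If $H$ is active with entry $u$, then its children $H(b,u(b))$, $b\in[p]$, are active. All other blocks are inactive, and all their variables are zero.

An active block with entry $u$ has $m_H=1$. Its register $b$ is the indicator of $S_{(u,u')}$, where $u'$ is the state after $b$ parts. An active leaf with entry $u$ and appended bit $\beta$ has $Z_{H,\beta}(\xi)=(1,c_u)$ for $\xi\in S_{(u,u)}$. Its other bank vectors are zero.

In the encoding of any trajectory, the following hold.

- $J_{H,b}(e)$ is zero if $H$ is inactive or the register holds $e$. Otherwise it lies in $[1-\gamma,1]$.
- $X_H(u,u')$ is zero if $H$ is inactive or has entry $u$ and exit $u'$. If $H$ is active with entry $u$ and another exit, it is at least $1-\gamma$. If $H$ is active with another entry, it is at least $-2\lambda_j$.
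- For an active leaf with entry $u$, $Y_H(u,\beta)$ is $1$ if the appended bit is $\beta$ and $0$ otherwise. For any other entry, it is at least $-4p^2\gamma$.

**Public constraints.** For each leaf $H$, state $u$ and bit $\beta$, require
$$X_H(u,\mathrm{nxt}(u,\beta))\le Y_H(u,1-\beta). \tag{6}$$

For a block $H$ of level $j+1$, put $\omega_b=2-b/p$ and
$$E_b(u,u')=J_{H,b}(u,u')-I_H(u),\qquad M_b(u)=m_{H(b,u(b))}-m_H+I_H(u).$$
For all $b\in[p]$ and $u,u',u''\in\mathcal U$, require
$$\omega_bE_b(u,u'')-\omega_{b-1}E_{b-1}(u,u')\le4X_{H(b,u(b))}(u',u'')+8\lambda_jM_b(u)+10\gamma I_H(u), \tag{7}$$
$$\sum_{b=1}^pM_b(u)\le2s\,I_H(u). \tag{8}$$

At the root, require
$$I(u_0)\le0,\qquad O(u_0,u)+O(u_0,u')\ge1/2\quad\text{for all }u\ne u'. \tag{9}$$

**Private constraints.** For each leaf $H$ covering step $t$, and all $\beta$ and $\xi$, require
$$\langle a_u,Z_{H,\beta}(\xi)\rangle\le0\quad\text{for every }u\text{ with }\pi_t(u)\ne\beta. \tag{10}$$

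**Lemma 2.** *The encoding of the true trajectory satisfies (6)–(10).*

*Proof.* A nonzero vector in bank $\beta$ equals $(1,c_{u'})$ for some $u'$ with $\pi_t(u')=\beta$, which gives (10). The root is active with entry $u_0$, which gives (9). For an inactive block, all terms in (6)–(8) vanish. So let $H$ be active.

Consider (6). If the entry is $u$, then either both sides are zero, or the left side is at most $1$ and the right side equals $1$. If the entry differs from $u$, the left side is at most
$$1-(1+\lambda_0)(1-\gamma)\le\gamma-\lambda_0/2\le-4p^2\gamma .$$

For (7) and (8), write $K=H(b,u(b))$. Suppose first that the entry of $H$ is $u$. Then $K$ is active and $I_H(u)=M_b(u)=0$, so (8) holds. There are three cases for (7).

- If $K$ has entry $u'$ and exit $u''$, both sides are zero.
- If $K$ has entry $u'$ and another exit, the left side is at most $2$ and the right side is at least $4(1-\gamma)$.
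- If $K$ has another entry, the left side is at most $\omega_b-\omega_{b-1}(1-\gamma)\le2\gamma-1/p$. The right side is at least $-8\lambda_j\ge2\gamma-1/p$.

Suppose now that the entry of $H$ differs from $u$. Both $E$ terms have absolute value at most $\gamma$, so the left side of (7) is at most $4\gamma$. Moreover,
$$X_K(u',u'')\ge-2\lambda_jm_K,\qquad m_K-\gamma\le M_b(u)\le m_K .$$
So the right side of (7) is at least $-8\lambda_j\gamma+10\gamma(1-\gamma)\ge4\gamma$. By the first code, fewer than $s$ of the children $H(b,u(b))$ are active. Hence $\sum_bM_b(u)\le s\le2sI_H(u)$, which is (8). ∎

**Lemma 3.** *Suppose an arbitrary real assignment violates each of (6)–(10) by at most $\eta=1/(32(5p)^q)$. Then $u_T$ is the unique minimizer of $O(u_0,\cdot)$ at the root.*

*Proof.* Let $F_H(u)$ be the state reached by running the tables of $H$'s steps from $u$. We claim that for every block $H$ of level $j$ and every $u$,
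$$X_H(u,F_H(u))\le2(5p)^j\eta. \tag{11}$$

For a leaf covering step $t$, averaging (10) gives $Y_H(u,1-\pi_t(u))\le\eta$. Then (6) gives (11).

For $H$ of level $j+1$, let $u=u^0,u^1,\dots,u^p$ be the states that the tables reach from $u$ after each part. Sum (7) over $b$, with $(u',u'')=(u^{b-1},u^b)$. Since $E_0(u,u)=0$ identically and $\omega_p=1$, the left side telescopes to $O_H(u,u^p)-I_H(u)$. Applying (8), the bound $8\lambda_j\le1$ and the definition of $\lambda_{j+1}$, we obtain
$$X_H(u,u^p)\le4\sum_{b=1}^pX_{H(b,u(b))}(u^{b-1},u^b)+(p+1)\eta\le8p(5p)^j\eta+2p\eta\le2(5p)^{j+1}\eta .$$
This proves (11).

At the root, (9) and (11) give $O(u_0,u_T)\le2(5p)^q\eta+2\eta\le1/8$. By (9), every other $u$ has $O(u_0,u)\ge1/2-\eta-1/8>1/4$. ∎

**From constraints to clients.** Collect the variables in a matrix $\Theta\in\mathbb R^{d\times k}$. Each bank vector is a column. Each scalar is the first coordinate of its own column, and we add public constraints, two per coordinate, that set the rest of that column to zero.

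All constraints except (6) now have the form $\langle a,\Theta v\rangle\le b$. In (6), we read each scalar as $\langle a_u,\text{its column}\rangle/(1-2p^2)$, which gives this form with $a=a_u$. This reading is exact on encodings.

Suppose all the resulting constraints hold up to $\eta'$. Then each such reading is off by at most $2\sqrt d\,\eta'$. The scalar coefficients in (6) have absolute sum at most $6$. So the original constraints (6)–(10) hold up to $13d\eta'$.

Let $W=\Theta/\sqrt{2k}$, so that the true encoding has $\|W\|_F\le1$. To a constraint $\langle a,\Theta v\rangle\le b$ with $v\ne0$, attach the embedding $v/\|v\|$ and the hinge
$$\theta\mapsto\frac12\Big(\frac{\langle a,\theta\rangle}{\|a\|}-\frac{b}{\sqrt{2k}\,\|a\|\|v\|}\Big)_+ .$$
Constraints with $v=0$ hold identically, by Lemma 2.

Each public constraint becomes one client with a publicly known loss. Each bank vector becomes one private client. Its loss averages over $u\in\mathcal U$ the hinges of (10), with a zero term when $\pi_t(u)=\beta$. There are at most $k$ private clients, and no embedding depends on the tables.

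Every loss is nonnegative and $(1/2)$-Lipschitz, and by Lemma 2 it vanishes at the true encoding. It therefore takes values in $[0,1]$ on the unit ball. The number of clients, $|\mathcal U|$, $1/\eta$, and all norms $\|a\|$ and $\|v\|$ are bounded by fixed powers of $p$. So for a large enough constant $C$, part (a) holds, and loss at most $N^{-C}$ forces every violation below $\eta/(13d)$. By Lemma 3, any such $W$ reveals $u_T$ to the server.

**Pointer chasing.** We need the following standard type of bound, which we prove for completeness.

**Lemma 4.** *Let $L$ players hold independent uniformly random functions $\rho_1,\dots,\rho_L$ from a set of size $A$ to itself. Fix $\alpha_0$ and let $\alpha_j=\rho_j(\alpha_{j-1})$. In each round, all players simultaneously broadcast $b$ bits. After at most $L-1$ rounds, any guess of $\alpha_L$ from the transcript is correct with probability at most $1/A+L\sqrt{Lb/A}$.*

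*Proof.* Fix the protocol's randomness and pad it to $L-1$ rounds. Let $\mathcal H_r$ consist of the first $r$ rounds of messages together with $\rho_1,\dots,\rho_r$. Fixing a transcript imposes a separate condition on each player's input. Hence the functions remain independent given $\mathcal H_r$.

Let $\Delta_r$ be the expected total variation distance between the law of $\alpha_{r+1}$ given $\mathcal H_r$ and the uniform law. Then $\Delta_0=0$.

For $r\ge1$, let $V$ be the message of player $r+1$ in round $r$. By conditional independence, $\rho_{r+1}$ has the same law given $\mathcal H_r$ as given $(\mathcal H_{r-1},V)$. Let $\tau(\alpha)\in[0,1]$ be the distance of $\rho_{r+1}(\alpha)$ from uniform under this law. Since $\alpha_r$ and $V$ are independent given $\mathcal H_{r-1}$,
$$\Delta_r=\mathbb E\,\tau(\alpha_r)\le\Delta_{r-1}+\frac1A\sum_\alpha\mathbb E\,\tau(\alpha).$$

The pair $(\mathcal H_{r-1},V)$ is determined by the first $r$ messages of player $r+1$ and by the other players' functions. Its mutual information with $\rho_{r+1}$ is therefore at most $rb$ bits. The entries of $\rho_{r+1}$ are independent, so its average information about one entry is at most $rb/A$. By the inequalities of Pinsker and Jensen, the last term above is at most $\sqrt{Lb/A}$.

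Thus $\Delta_{L-1}\le L\sqrt{Lb/A}$. The guess is a function of $\mathcal H_{L-1}$, so it is correct with probability at most $1/A+\Delta_{L-1}$. ∎

**Completing the proof.** Let $g=(s/2)\log_2p$ and $L=\lfloor T/g\rfloor$. Draw independent uniform functions $\rho_1,\dots,\rho_L$ from $\{0,1\}^g$ to itself.

At step $t=(j-1)g+r$, with $j\in[L]$ and $r\in[g]$, let $\pi_t(u)$ be bit $r$ of $\rho_j(\alpha)$, where $\alpha$ consists of the $g$ bits of $u$ that precede its last $r-1$ bits. The last $g$ bits of $u_{jg}$ are then $\alpha_j$, starting from $\alpha_0=0$. Set the remaining tables to zero. There are fewer than $g$ of them and states have $2g$ bits, so $u_T$ determines $\alpha_L$.

Player $j$ can simulate all private clients whose tables come from $\rho_j$, using $b=\lceil N^{c+1}\rceil$ bits per round. Every player can simulate the server and the remaining clients from the transcript.

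We have $A=p^{s/2}\ge N^{c+3}$ and $L\le\sqrt N$. By Lemmas 3 and 4, a protocol with fewer than $L$ rounds succeeds with probability $O(N^{-1/4})$, which is below $1/2$ for large $p$. Finally, for large $p$,
$$L\ge p^{q-1}\ge N^{(q-1)/(2q+9)}\ge N^{1/2-\zeta}.$$
This proves part (b). ∎
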